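\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ar}[1]{\ensuremath{(\mathcal A_r^{#1})}}
\newcommand{\Au}[1]{\ensuremath{(\mathcal A_u^{#1})}}
\newcommand{\Alsc}{\ensuremath{(\mathcal A_{lsc})}}

\title{Robust Utility Problem with Jumps:\\ Sharp Conditions on the Penalty}
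\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the robust utility problem with jumps, unbounded data and a time-consistent penalty. We characterize its value process by a BSDE without assuming that the penalty dominates the relative entropy, that an optimal probability is equivalent to the reference one, or even that an optimal probability exists. In the L\'evy case, our growth condition on the penalty is necessary and sufficient. In that case we also find the exact conditions for the existence and for the equivalence of optimal probabilities. In contrast with the Brownian case, the three conditions are different.
\end{abstract}

\section*{Introduction}
An agent who doubts a reference model $P$ can evaluate a stream of utility by its worst expectation over alternative models $Q$, each of which is charged a penalty. The stochastic control approach describes this evaluation by a BSDE. For the entropic penalty, this was done by \citet{Sk} and \citet{BMS} in continuous filtrations, and by \citet{JMN} with jumps. General time-consistent penalties were studied by \citet{FMM} in a Brownian filtration, and by \citet{LS} with jumps and bounded payoffs.

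Our starting point is the work of \citet{KMT}, who allow both jumps and unbounded utilities. Their penalty is $\E_Q[\int_0^Tr(t,\eta_t,\psi_t)dt]$, where $\eta$ is the drift and $1+\psi$ the relative jump intensity under $Q$. They identify the value process with the unique solution of a quadratic-exponential BSDE under four hypotheses: the penalty dominates the relative entropy, the data have exponential moments of all orders, a Lindeberg condition holds, and the optimal probability is equivalent to $P$.

The first two hypotheses also appear in the general theory of BSDEs with jumps. For unbounded data, \citet{EMN} prove existence under a quadratic-exponential bound on the generator. \citet{GLX} prove well-posedness under an exponential bound and all exponential moments, by the method of \citet{BH}. \citet{BBK} allow any growth in the jump integrand, but for bounded data and generators of integral form that are Lipschitz in $z$. More is known in a Brownian filtration. There, one exponential moment is enough \citep{DHR,DHR2}, and unbounded concave utilities are treated by \citet{FHT}. Moreover, for a deterministic penalty $r(\eta)$, \citet{DHB} proved that quadratic growth of the generator is equivalent to each of three properties, required for all bounded data: well-posedness of the BSDE, existence of an optimal probability, and existence of an equivalent one.

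In this paper we remove the Lindeberg and equivalence hypotheses, weaken the integrability of the data, and replace the entropic bound by the following condition, where $\nu_t(dx)dt$ is the compensator of the jumps:
\[
|\eta|^2+\int\psi^2\wedge|\psi|\,d\nu_t\le C_0(1+r),\qquad
\int_{\{\psi>N_\eps\}}\psi\,d\nu_t\le\eps r+C_\eps\quad\text{for every }\eps>0 .
\]
Our main result, Theorem \ref{main}, states that the value process then solves the BSDE, and gives uniqueness. The generator may grow arbitrarily fast in the jump integrand. Total variation and transport penalties on the jump measure are covered. An optimal probability exists if $r$ is lower semicontinuous, one can take $C_\eps=\eps$, and the losses satisfy a uniform integrability condition (Theorem \ref{existence}). Under the entropic bound, one exponential moment on each side gives well-posedness (Corollary \ref{entropic}).

For a Poisson measure and a penalty $r(\eta,\psi)$, Theorem \ref{sharp} shows that these growth conditions cannot be improved. The displayed condition is \emph{equivalent} to the solvability of the BSDE for all bounded data. Its version with $C_\eps=\eps$ is \emph{equivalent} to the existence of optimal probabilities. A third condition, at $\psi=-1$, decides whether they are equivalent to $P$. To our knowledge, this is the first counterpart with jumps of the theorem of \citet{DHB}.

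Since there may be no optimal probability, the drift of the value process cannot be read from a martingale property. We use instead that models with bounded penalty are uniformly absolutely continuous over \emph{short} time intervals. An excess drift is predictable, so the problem can be restarted just before it appears. Every nearly optimal model then has to charge it, which is a contradiction.

Section \ref{framework} presents the problem and the assumptions. Section \ref{estimates} contains the short-time estimate and the existence of an optimal probability. The BSDE is studied in Section \ref{BSDE} and the sharpness of the assumptions in Section \ref{necessity}. Some standard arguments are collected in the Appendix.

\section{Framework of the robust problem}\label{framework}
\subsection{Setting and notations}
We use the stochastic basis of \citet{KMT}. The space $(\Omega,\cF_T,(\cF_t)_{t\le T},P)$ satisfies the usual conditions, $T<\infty$ and $\cF_0$ is trivial. It carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\mu$ on $[0,T]\times E$, $E=\R^d\setminus\{0\}$, with compensator
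\[
\nu(dt,dx)=\nu_t(dx)\,dt,\qquad \nu_t(dx)=\xi_t(x)\lambda(dx).
\]
Here $\lambda$ is $\sigma$-finite and $\xi$ is predictable, strictly positive and bounded. We write $\widetilde\mu=\mu-\nu$, and $\star$ denotes integration against a random measure. $\mathcal P$ is the predictable $\sigma$-field and $\mathcal S$ is the set of $[0,T]$-valued stopping times. For $\tau\in\mathcal S$ and $h>0$, we set $\tau^h=(\tau+h)\wedge T$.

Let $\mathbb A=\R^d\times L^0(\lambda)$, where $L^0(\lambda)$ has the Polish topology of local convergence in measure. For $a=(\eta,\psi)$ and $w=(z,u)$ in $\mathbb A$, let
\[
q_t(a)=|\eta|^2+\int_E\psi^2\wedge|\psi|\,d\nu_t,\qquad
\langle w,a\rangle_t=z\cdot\eta+\int_Eu\psi\,d\nu_t .
\]
The pairing is defined when $u\psi\in L^1(\nu_t)$. Time indices are often omitted in integrals. Let $\mathcal H$ be the set of predictable $\mathbb A$-valued processes with $\int_0^Tq(a)dt<\infty$ a.s. For $a\in\mathcal H$,
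\[
M(a)=\eta\cdot W+\psi\star\widetilde\mu
\]
is a local martingale, which determines $a$ up to $P\otimes dt$-null sets. We assume the weak representation property: every local martingale starting from $0$ has this form.

Let $Q\ll P$ have density process $D=1+M(a')$. Since $0$ is absorbing for $D$, we have $a'=0$ a.e.\ on $\{D_-=0\}$. The \emph{control} of $Q$ is
\[
a^Q=(\eta^Q,\psi^Q)=\ind_{\{D_->0\}}\,a'/D_-,\qquad\text{so that}\quad D=1+M(D_-a^Q).
\]
It satisfies $\psi^Q\ge-1$, and $\int_0^Tq(a^Q)dt<\infty$ $Q$-a.s. For predictable $\varphi\ge0$, we have $\E_Q\int_0^T\varphi\,dt=\E\int_0^TD_-\varphi\,dt$. We shall use three classical facts.
\begin{itemize}
\item[(F1)] If $a\in\mathcal H$, $\psi\ge-1$ and $\int_0^Tq(a)dt$ is bounded by a constant, then $\mathcal E(M(a))$ is a martingale \citep{LM}. The associated probability $Q^a$ has control $a$, $Q^a\otimes dt$-a.e. It is equivalent to $P$ if $\psi>-1$.
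\item[(F2)] The $Q$-compensator of $\mu$ is $(1+\psi^Q)\nu$. If $M$ is a $P$-local martingale with bounded jumps, then $M-D_-^{-1}\cdot\langle M,D\rangle$ is a $Q$-local martingale \citep[III.3.17 and III.3.11]{JS}.
\item[(F3)] Let $F$ be $\mathcal P\otimes\mathcal B(\mathbb A)$-measurable with values in $[-\infty,\infty)$. Then $\sup_aF(\cdot,a)$ is $P\otimes dt$-a.e.\ equal to a predictable process. If $\varphi$ is predictable and $\varphi<\sup_aF(\cdot,a)$ a.e., there is a predictable $a$ with $F(\cdot,a)>\varphi$ a.e.\ \citep[III.22 and III.23]{CV}.
\end{itemize}

\subsection{The optimization problem}
The penalty function $r:\Omega\times[0,T]\times\mathbb A\to[0,\infty]$ is $\mathcal P\otimes\mathcal B(\mathbb A)$-measurable and convex in $a$, with $r(t,0)=0$. It is infinite unless $\psi\ge-1$ and $q_t(a)<\infty$. A penalty given on $\R^d\times L^2(\lambda)$, as in \citet{KMT}, is extended by $+\infty$.

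Fix $\alpha,\overline\alpha\ge0$, $\beta>0$ and a bounded progressive discount rate $\delta\ge0$. Fix also a progressive utility rate $U$ with $\int_0^T|U_t|dt<\infty$ a.s., and a terminal utility $\overline U_T$. With $S_t=\exp(-\int_0^t\delta_sds)$, we set
\[
X=\alpha\int_0^TS_tU_t\,dt+\overline\alpha S_T\overline U_T,\qquad
\ell_t(a)=\beta S_t\,r(t,a),\qquad
\gamma(Q)=\E_Q\int_0^T\ell(a^Q)\,dt .
\]
The problem is to
\begin{equation}\label{problem}
\text{minimize}\quad\Gamma(Q)=\E_Q[X]+\gamma(Q)\quad\text{over}\quad\cQ_f=\{Q\ll P:\gamma(Q)<\infty\}.
\end{equation}
For $\tau\in\mathcal S$, let $\cQ_\tau=\{Q\in\cQ_f:Q=P\text{ on }\cF_\tau\}$. We consider the following conditions on the penalty. The inequalities are required for all $(\omega,t,a)$.
\begin{itemize}
\item[\Ar1] There is a constant $C_0$ such that
\begin{equation}\label{small}
q_t(a)\le C_0(1+r(t,a)),
\end{equation}
and for every $\eps>0$ there are constants $N_\eps\ge1$ and $C_\eps$ such that
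\begin{equation}\label{large}
\int_{\{\psi>N_\eps\}}\psi\,d\nu_t\le\eps\,r(t,a)+C_\eps .
\end{equation}
\item[\Ar2] Condition \Ar1 holds with $C_\eps=\eps$.
\item[\Alsc] If $q_t(a_n-a)\to0$, then $r(t,a)\le\liminf_nr(t,a_n)$.
\end{itemize}
These conditions are unchanged if $r$ is replaced by $\ell$. In the proofs, the constants are those of $\ell$. For the data, we consider two conditions.
\begin{itemize}
\item[\Au1] $X\in L^1(Q)$ for all $Q\in\cQ_f$, and there are $\theta\in(0,1)$ and $C_1$ such that $\E_Q[X^-]\le\theta\gamma(Q)+C_1$ on $\cQ_f$.
\item[\Au2] $X\in L^1(Q)$ for all $Q\in\cQ_f$, and for every $\eps>0$ there is $m\ge0$ such that $\E_Q[(X+m)^-]\le\eps(1+\gamma(Q))$ on $\cQ_f$.
\end{itemize}
Every bounded $X$ satisfies \Au2, and \Au2 implies \Au1.

For comparison, let $f(x)=(1+x)\log(1+x)-x$ and $e_t(a)=\frac12|\eta|^2+\int_Ef(\psi)d\nu_t$. \citet{KMT} work under the following assumptions.
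\begin{itemize}
\item[\Ar{}] $r(t,a)\ge K_1e_t(a)-K_2$ for some $K_1,K_2>0$.
\item[\Au{}] $\int_0^T|U_t|dt$ and $|\overline U_T|$ have exponential moments of all orders.
\end{itemize}

\begin{Proposition}\label{compare}
Assume \Ar{} and set $k_0=\beta K_1e^{-\|\delta\|_\infty T}$. Then \Ar2 holds, and for all $Q\in\cQ_f$, $p>0$ and random variables $F\ge0$,
\begin{equation}\label{DV}
\E_Q[F]\le\frac{\gamma(Q)+\beta K_2T}{pk_0}+\frac1p\log\E[e^{pF}].
\end{equation}
Consequently \Au{} implies \Au2, and \Au1 holds as soon as
\begin{equation}\label{onemoment}
\E[e^{pX^-}+e^{p'X^+}]<\infty\quad\text{for some }p>1/k_0\text{ and }p'>0 .
\end{equation}
\end{Proposition}
\begin{proof}
On $[-1,\infty)$, $f$ dominates a positive multiple of $x^2\wedge|x|$, and $f(x)/x\to\infty$. This gives \Ar2. Next, $\ell\ge k_0e-\beta K_2$, so Lemma \ref{entropy} yields $k_0H(Q|P)\le\gamma(Q)+\beta K_2T$. The inequality $p\E_Q[F]\le H(Q|P)+\log\E[e^{pF}]$ then gives \eqref{DV}. Taking $F=X^\pm$ proves \Au1. For \Au2, take $F=(X+m)^-$ and choose first $p$, then $m$, large.
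\end{proof}

\begin{Remark}\label{examples}
The new conditions go well beyond \Ar{}.

(a) The same argument gives \Ar2 if $f$ is replaced in \Ar{} by any $\phi$ such that $\phi(x)\ge c(x^2\wedge|x|)$, $c>0$, and $\phi(x)/x\to\infty$. The conjugate $\phi^*$ can then grow arbitrarily fast.

(b) Condition \Ar1 holds if $r\ge K_1(|\eta|^2+\|\psi\|_{L^1(\nu_t)}^2)-K_2$, a total variation bound. For finite $\lambda$, this includes every $r\ge K_1|\eta|^2$ which keeps the total jump rate fixed, because $\int\psi\,d\nu_t=0$ implies $\|\psi\|_{L^1(\nu_t)}\le2\nu_t(E)$. Transport costs between the laws of the jump sizes are of this type.

(c) Suppose that $\ell_t(a)\ge\int\phi(\psi)d\nu_t$ with $\phi$ as in (a). Let $X=-\Sigma_T$, where $\Sigma=F\star\mu$ and $F:E\to[0,\infty)$. By (F2) and Young's inequality,
\[
\E_Q[\Sigma_T-\Sigma_\tau]\le\eps\gamma(Q)+c_\eps(F)\,Q(\tau<T),\qquad
c_\eps(F)=T\|\xi\|_\infty\int_E\big(F+\eps\phi^*(F/\eps)\big)d\lambda .
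\]
So \Au1 holds if $c_\theta(F)<\infty$ for one $\theta<1$. If $c_\eps(F)<\infty$ for all $\eps$, then \Au2 holds. Indeed, for $\tau=\inf\{t:\Sigma_t\ge m\}\wedge T$, we have $(\Sigma_T-m-k)^+\le\Sigma_T-\Sigma_\tau+(F\ind_{\{F>k\}})\star\mu_T$ and $Q(\tau<T)\le(\gamma(Q)+c_1(F))/m$. It remains to take $k$ and $m$ large.
\end{Remark}

\begin{Remark}
The Lindeberg hypothesis of \citet{KMT} asks that $((\psi^n)^2\ind_{\{|\psi^n|\ge\eps\}})\star\nu_T\to0$ in probability whenever locally square integrable martingales $M(\eta^n,\psi^n)$ tend to $0$ a.s.\ at each time. Removing it matters, because as stated it fails whenever $\lambda\neq0$. To see this, take $0<\lambda(A)<\infty$, $\tau_n=\inf\{t:\nu((0,t]\times A)\ge n^{-2}\}\wedge T$, $\eta^n=0$ and $\psi^n=n\ind_{(0,\tau_n]\times A}$. Almost surely, for large $n$, $\sup_t|\psi^n\star\widetilde\mu_t|\le1/n$ while $(\psi^n)^2\star\nu_T=1$.
\end{Remark}

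\section{A short-time estimate and existence of an optimal probability}\label{estimates}
\subsection{Auxiliary estimates}
Under \Au1, we have $\Gamma(Q)\ge(1-\theta)\gamma(Q)-C_1$. Hence $\Gamma$ is bounded from below, and there is a constant $c_0$ such that
\begin{equation}\label{coercive}
\Gamma(Q)\le\E[X]+1\quad\Longrightarrow\quad\gamma(Q)\le c_0 .
\end{equation}
The next lemma replaces the entropy estimates. It is a short-time, quantitative form of the contiguity criteria in \citet[Chapter V]{JS}.

\begin{Lemma}\label{short}
Assume \Ar1. For all $c,\eps>0$ there are $h,\kappa>0$ with the following property. If $\tau\in\mathcal S$, $Q\in\cQ_\tau$, $\gamma(Q)\le c$ and $G\in\cF_{\tau^h}$, then
\[
P(G)\le\kappa\quad\Longrightarrow\quad Q(G)\le\eps .
\]
Under \Ar2, one can take $h=T$.
\end{Lemma}
\begin{proof}
Let $a=(\eta,\psi)$ be the control of $Q$, which vanishes on $[0,\tau]$. Fix $R,\eps',h>0$ and put $N=N_{\eps'}$. Define
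\[
I_t=\int_0^tq(a)\,ds,\qquad\sigma=\inf\{t:I_t\ge R\}\wedge T .
\]
The process $I$ may be infinite under $P$, but it is left-continuous, so $I_\sigma\le R$. Let
\[
M'=M\big((\eta,\psi\ind_{\{\psi\le N\}})\ind_{[0,\sigma]}\big),\qquad
M''=M\big((0,\psi\ind_{\{\psi>N\}})\ind_{[0,\sigma]}\big).
\]
Since $[M',M'']=0$, we have $D_{\cdot\wedge\sigma}=\mathcal E(M')\mathcal E(M'')$. The bracket $\langle M'\rangle$ is continuous and bounded by $NR$. Thus $\mathcal E(M')^2e^{-\langle M'\rangle}=\mathcal E(2M'+[M']-\langle M'\rangle)$ is a nonnegative local martingale, and
\[
\E\big[\mathcal E(M')_{\tau^h}^2\big]\le e^{NR}.
\]
Consider the events $G_1=\{I_{\tau^h}\ge R\}$ and $G_2=\{\ind_{\{\psi>N\}}\star\mu_{\tau^h}\ge1\}$ of $\cF_{\tau^h}$. By \eqref{small}, $Q(G_1)\le C_0(T+c)/R$. By (F2) and \eqref{large},
\[
Q(G_2)\le\E_Q\int_\tau^{\tau^h}\!\!\int_{\{\psi>N\}}(1+\psi)\,d\nu_t\,dt\le2\eps'c+2C_{\eps'}h .
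\]
Outside $G_1\cup G_2$, we have $\sigma\ge\tau^h$, and $M''$ is continuous and nonincreasing on $[0,\tau^h]$. Hence $D_{\tau^h}\le\mathcal E(M')_{\tau^h}$ there. The Cauchy--Schwarz inequality gives
\[
Q(G)\le\frac{C_0(T+c)}R+2\eps'c+2C_{\eps'}h+e^{NR/2}P(G)^{1/2}.
\]
We choose $R$, $\eps'$, $h$ and $\kappa$, in this order, so that each term is at most $\eps/4$. If $C_{\eps'}=\eps'$, the choice of $\eps'$ also controls the third term with $h=T$.
\end{proof}

\subsection{Existence of an optimal probability}
The next proof follows the outline of \citet{HP} and \citet{KMT}. Using $q$ in place of the predictable bracket makes the Lindeberg hypothesis unnecessary.

\begin{Proposition}\label{lsc}
The functional $\gamma$ is convex. Under \Alsc, it is lower semicontinuous for the $L^1(P)$ convergence of densities.
\end{Proposition}
\begin{proof}
We have $\gamma(Q)=\E\int_0^TD_-\ell(a^Q)dt$, and $(D_-,D_-a^Q)$ is affine in $Q$. The function $(x,a)\mapsto x\ell_t(a/x)$, $x>0$, extended by $0$ at $(0,0)$, is convex. Hence $\gamma$ is convex.

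Let $D^n_T\to D_T$ in $L^1(P)$, with controls $a^n$ and $a$. We may assume that $\gamma(Q^n)$ converges in $[0,\infty]$. Fix a convex $C^2$ function $\Phi$ with $\Phi(x)=x^2$ on $[-2,2]$ and $\Phi(x)\le5|x|$. For $|x|\le1$,
\[
\Phi(x+y)-\Phi(x)-\Phi'(x)y\ge y^2\wedge|y| .
\]
Indeed, equality holds for $|y|\le1$, and convexity gives the other case. Let $\tau_n=\inf\{t:|D^n_t-D_t|\ge1\}\wedge T$. It\^o's formula for $\Phi(D^n-D)$ on $[0,\tau_n]$ gives, after localization,
\[
\E\int_0^{\tau_n}q(D^n_-a^n-D_-a)\,dt\le5\,\E|D^n_T-D_T| .
\]
By Doob's inequality, $\sup_t|D^n_t-D_t|\to0$ in probability. Along a subsequence, we therefore have $D^n_-\to D_-$ and $q(D^n_-a^n-D_-a)\to0$, $P\otimes dt$-a.e. Since $q(b+b')\le4q(b)+4q(b')$ and $q(sb)\le(|s|\vee s^2)q(b)$, it follows that $q(a^n-a)\to0$ a.e.\ on $\{D_->0\}$. By \Alsc{} and Fatou's lemma, $\gamma(Q)\le\lim_n\gamma(Q^n)$.
\end{proof}

\begin{Theorem}\label{existence}
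Under \Ar2, \Alsc{} and \Au2, problem \eqref{problem} has a solution $Q^*\in\cQ_f$.
\end{Theorem}
\begin{proof}
By \eqref{coercive}, there is a minimizing sequence with penalties bounded by $c_0$. Its densities are uniformly integrable, by Lemma \ref{short} with $\tau=0$ and $h=T$. The Dunford--Pettis and Mazur theorems give forward convex combinations $Q^n$ whose densities converge, in $L^1(P)$ and a.s., to that of a probability $Q^*$. By Proposition \ref{lsc}, $(Q^n)$ is still minimizing, $\gamma(Q^n)\le c_0$, and $\gamma(Q^*)\le\liminf_n\gamma(Q^n)$. For $\eps$ and $m$ as in \Au2, Fatou's lemma gives
\[
\E_{Q^*}[X]\le\liminf_n\E_{Q^n}[X\vee(-m)]\le\liminf_n\E_{Q^n}[X]+\eps(1+c_0).
\]
Letting $\eps\to0$, we obtain $\Gamma(Q^*)\le\inf\Gamma$.
\end{proof}

\begin{Remark}
Lower semicontinuity on $\R^d\times L^2(\lambda)$ would not be enough here. Let $\xi=1$, let $\lambda$ be finite, and let $\psi_0\ge0$ satisfy $f(\psi_0)\in L^1(\lambda)$ and $\psi_0\notin L^2(\lambda)$. Take $r=0$ on $\{0\}\times\{\psi\in L^2(\lambda):0\le\psi\le\psi_0\}$ and $r=\infty$ elsewhere. Then \Ar{} holds. If $X$ is the indicator of the absence of jumps, then $\Gamma(Q)=\E[X\exp(-\psi^Q\star\nu_T)]$. The infimum is approached by the controls $(0,\psi_0\wedge n)$ and is not attained.
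\end{Remark}

\section{The related BSDE with jumps}\label{BSDE}
No semicontinuity of $r$ is needed in this section. For $Q\in\cQ_f$ and $\tau\in\mathcal S$, let $\mathcal D(Q,\tau)=\{Q'\in\cQ_f:Q'=Q\text{ on }\cF_\tau\}$ and
\[
\Gamma_\tau(Q)=\E_Q\Big[X+\int_\tau^T\ell(a^Q)\,dt\,\Big|\,\cF_\tau\Big],\qquad
Y(\tau)=\essinf_{Q\in\cQ_\tau}\Gamma_\tau(Q).
\]
We need the following form of the optimality principle of \citet{EK}. It is proved in the Appendix.

\begin{Proposition}\label{bellman}
Assume that $X\in L^1(Q)$ for all $Q\in\cQ_f$ and that $\inf\Gamma>-\infty$. There is an adapted c\`adl\`ag process $Y$ with $Y_\tau=Y(\tau)$ for all $\tau\in\mathcal S$. For all $Q\in\cQ_f$ and $\tau\in\mathcal S$:
\begin{enumerate}
\item $Y_\tau$ is the $Q$-essential infimum of $\{\Gamma_\tau(Q'):Q'\in\mathcal D(Q,\tau)\}$, and is the $Q$-a.s.\ limit of a nonincreasing sequence in this family. In particular $\E[Y_\tau]=\inf_{\cQ_\tau}\Gamma\le\E[X]$.
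\item $J^Q=Y+\int_0^\cdot\ell(a^Q)dt$ is a $Q$-submartingale.
\end{enumerate}
\end{Proposition}

Thus $V_t=S_t^{-1}(Y_t-\alpha\int_0^tS_sU_sds)$ is the value process of \citet{KMT}. For $w=(z,u)\in\mathbb A$, define
\[
r^*(t,w)=\sup_a\{\langle w,a\rangle_t-r(t,a)\},\qquad
g_t(w)=\sup_a\{\langle w,a\rangle_t-\ell_t(a)\}=\beta S_t\,r^*\Big(t,\frac w{\beta S_t}\Big).
\]
The suprema are over the $a$ for which the pairing is defined. Note that $g\ge0$, that $g_t(0)=0$, and that the density $\xi$ is included in our pairing. The BSDE of \citet{KMT} reads
\begin{equation}\label{eqV}
dV_t=\Big(\delta_tV_t-\alpha U_t+\beta r^*\Big(t,\frac{Z_t}\beta,\frac{\widetilde Z_t}\beta\Big)\Big)dt-Z_tdW_t-\int_E\widetilde Z_t(x)\widetilde\mu(dt,dx),\quad V_T=\overline\alpha\overline U_T .
\end{equation}
With $w=S(Z,\widetilde Z)$, integration by parts shows that it is equivalent to
\begin{equation}\label{eqY}
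dY_t=g_t(w_t)\,dt-dM(w)_t,\qquad Y_T=X .
\end{equation}

\begin{Definition}
A \emph{solution} is a pair $(Y',w')$ satisfying \eqref{eqY}, where $Y'$ is adapted and c\`adl\`ag, $w'\in\mathcal H$ and $\int_0^Tg(w')dt<\infty$ a.s. We write $Y'\in\mathcal C$ if $Y'$ is of class (D) under every $Q\in\cQ_f$, and there are $\theta'\in(0,1)$ and $C'$ such that
\begin{equation}\label{classC}
\E_Q[(Y'_\tau)^-]\le\theta'\gamma(Q)+C'\qquad\text{for all }Q\in\cQ_f,\ \tau\in\mathcal S .
\end{equation}
\end{Definition}

Bounded processes belong to $\mathcal C$. We denote the gap in Fenchel's inequality by
\[
\pi_t(w,a)=g_t(w)-\langle w,a\rangle_t+\ell_t(a)\ge0 .
\]
The next lemma requires no growth condition on $r$.

\begin{Lemma}\label{verif}
Let $(Y',w')$ be a solution, with $Y'$ of class (D) under some $Q\in\cQ_f$. For $\tau\le\sigma$ in $\mathcal S$,
\begin{equation}\label{identity}
Y'_\tau=\E_Q\Big[Y'_\sigma+\int_\tau^\sigma\big(\ell(a^Q)-\pi(w',a^Q)\big)dt\,\Big|\,\cF_\tau\Big]\qquad Q\text{-a.s.}
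\end{equation}
In particular, $Y'_\tau\le\Gamma_\tau(Q)$ $Q$-a.s.
\end{Lemma}
\begin{proof}
Stopping when $|Y'|$ exceeds a level shows that its running supremum is $Q$-locally integrable. So $Y'$ is a special semimartingale under $Q$, and so is $M(w')$. By Lemma \ref{girsanov}, $Y'+\int_0^\cdot(\ell(a^Q)-\pi(w',a^Q))dt$ is a $Q$-local martingale. As $Y'+\int_0^\cdot\ell(a^Q)dt$ is of class (D), localization gives $\E_Q\int_0^T\pi(w',a^Q)dt<\infty$. The local martingale is then of class (D), hence a martingale.
\end{proof}

We can now state our main result.

\begin{Theorem}\label{main}
Assume \Ar1 and \Au1.
\begin{enumerate}
\item There is $w\in\mathcal H$ such that $(Y,w)$ solves \eqref{eqY}. Equivalently, the value process $V$ solves \eqref{eqV} with $(Z,\widetilde Z)=w/S$.
\item Every solution $(Y',w')$ with $Y'\in\mathcal C$ is equal to $(Y,w)$.
\item If \Au2 holds, then $Y\in\mathcal C$. The BSDE then has exactly one solution in $\mathcal C$.
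\end{enumerate}
\end{Theorem}
\begin{proof}
The proof has five steps. Step 1 writes $Y$ as a solution up to an increasing process, as in \citet{DHB}, and Step 2 shows that this process vanishes. Steps 3 and 4 prove uniqueness. They borrow from \citet{DHR} the idea of bounding the penalty of a stopped feedback control by means of the equation. Step 5 proves the last assertion.

\medskip\noindent\textbf{Step 1: decomposition of $Y$.}
Since $Y=J^P$ is a submartingale, $Y=Y_0+A-M(w)$, where $w\in\mathcal H$ and $A$ is predictable and nondecreasing, with $A_0=0$. Let $Q\in\cQ_f$. The $Q$-submartingale $J^Q$ is special, so $M(w)$ is special under $Q$. By Lemma \ref{girsanov}, the predictable part of $J^Q$ under $Q$ is
\[
A^Q=A-\int_0^\cdot\big(\langle w,a^Q\rangle-\ell(a^Q)\big)dt .
\]
Hence $A^Q$ is $Q$-a.s.\ nondecreasing. Localization and optional sampling give
\begin{equation}\label{DM}
\E_Q[A^Q_T-A^Q_\tau]\le\E_Q[J^Q_T-J^Q_\tau],\qquad\tau\in\mathcal S .
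\end{equation}
Let $\varphi_n=(g(w)\wedge n)-1/n$. By (F3), there is a predictable $a$ with $\langle w,a\rangle-\ell(a)>\varphi_n$ a.e. For $s\in(0,1)$ and $k\ge1$, let $a'=sa\ind_{\{\ell(a)\le k\}}$. By convexity,
\[
\ell(a')\le k,\qquad\langle w,a'\rangle-\ell(a')\ge s\varphi_n\ind_{\{\ell(a)\le k\}} .
\]
The jump component of $a'$ is at least $-s$. By \eqref{small} and (F1), $Q^{a'}$ belongs to $\cQ_f$ and is equivalent to $P$. So $A-s\int_0^\cdot\varphi_n\ind_{\{\ell(a)\le k\}}dt$ is $P$-a.s.\ nondecreasing. Letting $k\to\infty$, $s\to1$ and $n\to\infty$, we find that $\int_0^Tg(w)dt<\infty$ a.s.\ and that
\[
L=A-\int_0^\cdot g(w)\,dt
\]
is predictable and nondecreasing. Since $A^Q=L+\int_0^\cdot\pi(w,a^Q)dt$, inequality \eqref{DM} gives
\begin{equation}\label{gap}
\E_Q\Big[L_T-L_\tau+\int_\tau^T\pi(w,a^Q)\,dt\Big]\le\Gamma(Q)-\E[Y_\tau],\qquad\tau\in\mathcal S,\ Q\in\cQ_\tau .
\end{equation}

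\noindent\textbf{Step 2: $L=0$.}
Suppose that $P(L_T>0)>0$. We claim that there is $p>0$ such that, for all $h,\kappa>0$, one can find $\tau\in\mathcal S$ and $b>0$ with
\begin{equation}\label{announce}
P(\tau<T)\ge p,\qquad P(\tau<T,\ L_{\tau^h}-L_\tau<b)\le\kappa .
\end{equation}
If $L$ is a.s.\ continuous, take $\tau=\inf\{t:L_t>0\}\wedge T$ and $p=P(L_T>0)=P(\tau<T)$. On $\{\tau<T\}$, we have $L_{\tau^h}>L_\tau=0$. So \eqref{announce} holds for small $b$.

Otherwise, choose $b>0$ such that $\sigma=\inf\{t:\Delta L_t\ge b\}$ satisfies $p:=P(\sigma\le T)>0$. Here $\inf\emptyset=\infty$, and the filtration is kept constant after $T$. Since $L$ is predictable, $\sigma$ is a predictable time. It is announced by stopping times $\sigma_n<\sigma$ with $\sigma_n\uparrow\sigma$. We have $P(\sigma_n<T)\ge p$ and $P(\sigma_n<T,\ \sigma>(\sigma_n+h)\wedge T)\to0$. So $\tau=\sigma_n\wedge T$ satisfies \eqref{announce} for large $n$, and the claim is proved.

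Take $h,\kappa$ from Lemma \ref{short} with $c=c_0$ and $\eps=p/2$. Then take $\tau,b$ as in \eqref{announce}. Every $Q\in\cQ_\tau$ with $\gamma(Q)\le c_0$ satisfies $Q(\tau<T)=P(\tau<T)\ge p$, and therefore
\[
Q(L_T-L_\tau\ge b)\ge p/2 .
\]
By \eqref{gap}, $\Gamma(Q)\ge\E[Y_\tau]+bp/2$ for all such $Q$. By \eqref{coercive}, the other elements of $\cQ_\tau$ satisfy $\Gamma(Q)>\E[Y_\tau]+1$. This contradicts $\E[Y_\tau]=\inf_{\cQ_\tau}\Gamma$. Hence $L=0$, which proves assertion 1.

\medskip\noindent\textbf{Step 3: a nearly optimal feedback control.}
Let $(Y',w')$ be a solution with $Y'\in\mathcal C$. By Lemma \ref{verif}, $Y'\le Y$. For the converse we use the following bound. Let $\tau\le\sigma$ in $\mathcal S$, and let $Q\in\cQ_\tau$ have a control vanishing after $\sigma$. Then
\begin{equation}\label{apriori}
\int_\tau^\sigma\pi(w',a^Q)\,dt\le T+1\quad Q\text{-a.s.}\qquad\Longrightarrow\qquad\gamma(Q)\le c',
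\end{equation}
where $c'$ does not depend on $(\tau,\sigma,Q)$. Indeed, \eqref{identity} and \eqref{classC} give
\[
\gamma(Q)\le\sup_{\rho\in\mathcal S}\E|Y'_\rho|+\theta'\gamma(Q)+C'+T+1 .
\]
Fix $t_0<T$ and $\eps\in(0,1)$. By (F3), there is a predictable $a$, vanishing on $[0,t_0]$, such that $\ell(a)<\infty$ and $\pi(w',a)\le\eps$ a.e.\ on $(t_0,T]$. Set
\[
\Lambda_t=\int_0^t\ell(a)\,ds\in[0,\infty],\qquad\sigma_k=\inf\{t:\Lambda_t\ge k\}\wedge T .
\]
By left-continuity, $\Lambda_{\sigma_k}\le k$. We show that $\Lambda$ does not jump to infinity, that is,
\begin{equation}\label{nojump}
\Lambda_{\sigma_k}=k\quad\text{a.s.\ on }\{\sigma_k<T\}.
\end{equation}
Let $\tau=\sigma_k$ and $B=\{\tau<T,\ \Lambda_\tau<k\}\in\cF_\tau$, and suppose that $p=P(B)>0$. On $B$, we have $\int_\tau^t\ell(a)ds=\infty$ for every $t>\tau$. Define
\[
\rho_n=\inf\Big\{t\ge\tau:\int_\tau^tg(w')\ind_{\{\ell(a)>n\}}ds\ge1\Big\}\wedge T,\qquad
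a^n=a\ind_{\{\ell(a)\le n\}}\ind_{(\tau,\rho_n]} .
\]
By \eqref{small} and (F1), $Q^{a^n}\in\cQ_\tau$. On $(\tau,\rho_n]$, we have $\pi(w',a^n)\le\eps+g(w')\ind_{\{\ell(a)>n\}}$. So $\gamma(Q^{a^n})\le c'$ by \eqref{apriori}. By dominated convergence, $P$-a.s.\ $\rho_n=T$ for large $n$.

Take $h,\kappa$ from Lemma \ref{short} for the constants $c'$ and $p/2$. The variables $\zeta_n=\int_\tau^{\tau^h}\ell(a^n)dt$ tend to infinity $P$-a.s.\ on $B$. Given $R>0$, we thus have $P(B\cap\{\zeta_n\le R\})\le\kappa$ for large $n$. Then $Q^{a^n}(\zeta_n>R)\ge p/2$, so $c'\ge Rp/2$. Since $R$ is arbitrary, this is absurd, and \eqref{nojump} follows.

\medskip\noindent\textbf{Step 4: uniqueness.}
Let $Q^k\in\cQ_{t_0}$ be associated by (F1) with $a\ind_{[0,\sigma_k]}$, and let $D^k$ be its density process. By \eqref{apriori}, $\gamma(Q^k)\le c'$. By \eqref{nojump}, $Q^k(\sigma_k<T)\le c'/k$. For $j\ge k$, the probabilities $Q^j$ and $Q^k$ agree on $\cF_{\sigma_k}$, and $D^j_T=D^k_T$ on $\{\sigma_k=T\}$. Hence
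\[
\E|D^j_T-D^k_T|\le2c'/k .
\]
The densities converge in $L^1(P)$ to that of a probability $Q$, which agrees with $Q^k$ on $\cF_{\sigma_k}$. Since $Q(\sigma_k<T)\to0$, we have $a^Q=a$, $Q\otimes dt$-a.e., and $\gamma(Q)=\lim_k\gamma(Q^k)\le c'$. Thus $Q\in\cQ_{t_0}$, and \eqref{identity} gives
\[
Y'_{t_0}\ge\Gamma_{t_0}(Q)-\eps T\ge Y_{t_0}-\eps T .
\]
It follows that $Y'=Y$. Uniqueness of the canonical decomposition gives $w'=w$.

\medskip\noindent\textbf{Step 5: $Y\in\mathcal C$ under \Au2.}
Let $Q\in\cQ_f$, with density process $D$, and let $\tau\in\mathcal S$. Since $Y_\tau\le\E_Q[|X|+\int_0^T\ell(a^Q)dt\,|\,\cF_\tau]$, the process $Y^+$ is of class (D) under $Q$.

Fix $\eps\in(0,1)$, take $m$ from \Au2, and let $B=\{Y_\tau<-m\}$. Choose $Q^n\in\mathcal D(Q,\tau)$ with $\Gamma_\tau(Q^n)\downarrow Y_\tau$. Replace the density $D^n_T$ of $Q^n$ by $D^n_T\ind_B+D_\tau\ind_{B^c}$. This leaves $\Gamma_\tau(Q^n)$ unchanged on $B$ and cancels the control after $\tau$ on $B^c$. With $\gamma_n=\E_{Q^n}\int_\tau^T\ell(a^{Q^n})dt$, we have $\gamma(Q^n)\le\gamma(Q)+\gamma_n$. Therefore
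\begin{align*}
\E_Q[(Y_\tau+m)^-]&=\lim_n\big(\E_{Q^n}[-(X+m)\ind_B]-\gamma_n\big)\\
&\le\sup_n\big(\eps(1+\gamma(Q)+\gamma_n)-\gamma_n\big)\le\eps(1+\gamma(Q)).
\end{align*}
As $m$ does not depend on $\tau$ or $Q$, this proves \eqref{classC} and shows that $Y^-$ is of class (D) under $Q$.
\end{proof}

Since $Y$ is nondecreasing in $X$, the theorem also gives a comparison principle in $\mathcal C$. Under \Au1 alone, we do not claim that $Y\in\mathcal C$. The next corollary shows that this does hold under \Ar{} and \eqref{onemoment}. Its second part is the result of \citet{KMT}, without the Lindeberg and equivalence hypotheses.

\begin{Corollary}\label{entropic}
Assume \Ar{}.
\begin{enumerate}
\item Under \eqref{onemoment}, $(Y,w)$ is the unique solution of \eqref{eqY} such that
\begin{equation}\label{supmoment}
\E\Big[\exp\big(p\sup_tY_t^-\big)+\exp\big(p'\sup_tY_t^+\big)\Big]<\infty .
\end{equation}
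\item Under \Au{}, $(V,Z,\widetilde Z)$ is the unique solution of \eqref{eqV} such that $\sup_t|V_t|$ has all exponential moments. Moreover, $\int_0^T|Z_t|^2dt+|\widetilde Z|^2\star\nu_T$ has moments of all orders.
\end{enumerate}
\end{Corollary}
\begin{proof}
By \eqref{DV}, a process satisfying \eqref{supmoment} belongs to $\mathcal C$. For the first part, it is thus enough to check \eqref{supmoment} for $Y$. Let $Q\in\cQ_t$. Applying Lemma \ref{entropy} to the densities $D_T\ind_B+\ind_{B^c}$, $B\in\cF_t$, we get
\[
\Gamma_t(Q)\ge\E_Q[-X^-+k_0\log D_T\,|\,\cF_t]-\beta K_2T .
\]
Jensen's inequality, and the choice $Q=P$ for the upper bound, give
\[
-k_0\log\E[e^{X^-/k_0}|\cF_t]-\beta K_2T\le Y_t\le\E[X^+|\cF_t]\le\frac2{p'}\log\E[e^{p'X^+/2}|\cF_t].
\]
Now \eqref{supmoment} follows from Doob's inequality in $L^{pk_0}$ and in $L^2$.

Under \Au{}, this holds for all large $p$ and $p'$. The change of variables between \eqref{eqV} and \eqref{eqY} preserves the property that the supremum has all exponential moments. This gives existence and uniqueness in the second part. Finally, $A=\int_0^\cdot g(w)dt$ satisfies $\E[A_T-A_\tau|\cF_\tau]\le2\E[\sup_t|Y_t|\,|\,\cF_\tau]$. By the Garsia--Neveu lemma, $A_T$ has all moments, and hence so has $\sup_t|M(w)_t|$. We conclude with the inequality $\E[\langle M\rangle_T^{k/2}]\le C_k\E[\sup_t|M_t|^k]$, valid for $k\ge2$.
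\end{proof}

We end this section with the optimal probabilities. Their densities can reach zero only by a jump.

\begin{Proposition}\label{optimal}
Assume \Ar1 and \Au1, and let $Q\in\cQ_f$.
\begin{enumerate}
\item If $Q$ is optimal, then $\pi(w,a^Q)=0$, $Q\otimes dt$-a.e. The converse holds if $Y\in\mathcal C$.
\item An optimal $Q$ is equivalent to $P$ if and only if $\psi^Q>-1$, $P\otimes\nu$-a.e.
\end{enumerate}
\end{Proposition}
\begin{proof}
The first assertion follows from \eqref{gap} and \eqref{identity}, with $\tau=0$ and $\sigma=T$.

Let $Q$ be optimal. Then $J^Q$ is a $Q$-martingale, so $\Gamma_\tau(Q)=Y_\tau\le\E[X|\cF_\tau]$ $Q$-a.s.\ for all $\tau\in\mathcal S$. For $k\ge2$, let
\[
\tau_k=\inf\{t:D_t\le1/k\}\wedge T,\qquad B_k=\{0<D_{\tau_k}\le1/k\}.
\]
The events $B_k$ decrease to an event $B$, on which $D$ vanishes from time $\lim_k\tau_k$ on. Suppose that $p=P(B)>0$. Choose $j_k$ such that $B'_k=B_k\cap\{D_{\tau_k}\ge1/j_k\}$ has probability at least $p/2$. Let $Q^k$ have density $D_T/D_{\tau_k}$ on $B_k'$ and $1$ elsewhere. Then $\gamma(Q^k)\le j_k\gamma(Q)$, so $Q^k\in\cQ_{\tau_k}$. Moreover $\Gamma(Q^k)\le\E[X]$, so $\gamma(Q^k)\le c_0$. For any $h>0$, the events $G_k=B'_k\cap\{D_{\tau_k^h}>0\}$ satisfy
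\[
Q^k(G_k)=P(B'_k)\ge p/2,\qquad P(G_k)\to0 .
\]
This contradicts Lemma \ref{short}, so $P(B)=0$.

On $\{D_T=0\}$, there is therefore a.s.\ some $k$ with $D_{\tau_k}=0<D_{\tau_k-}$. Hence $\{D_T=0\}=\{\ind_{\{\psi^Q=-1\}}\star\mu_T\ge1\}$ a.s. This event is null if and only if $\E[\ind_{\{\psi^Q=-1\}}\star\nu_T]=0$.
\end{proof}

\section{Sharpness of the assumptions}\label{necessity}
In this section $\xi=1$, so that $\mu$ is a Poisson measure, and $r$ does not depend on $(\omega,t)$. The measure $\lambda$ may be infinite. We normalize $\delta=\alpha=0$ and $\overline\alpha=\beta=1$, so that $X=\overline U_T$, $\ell=r$ and $g=r^*$. Let $\mathbb B=\R^d\times(L^2(\lambda)\cap L^\infty(\lambda))$ and $\|w\|^2=|z|^2+\int u^2d\lambda$.

\begin{Theorem}\label{sharp}\
\begin{enumerate}
\item The following are equivalent:
\begin{enumerate}
\item \Ar1 holds;
\item for every bounded $X$, \eqref{eqY} has a solution $(Y',w')$ with $Y'$ bounded;
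\item for every $m\ge1$, there is $C(m)\ge1$ such that $g(w)\le C(m)(1+\|w\|^2)$ for all $w\in\mathbb B$ with $|u|\le m$.
\end{enumerate}
The bounded solution is then unique, and is given by the value process.
\item Under \Alsc, an optimal probability exists for every bounded $X$ if and only if \Ar2 holds.
\item Under \Ar1, all optimal probabilities, for all bounded $X$, are equivalent to $P$ if and only if
\begin{equation}\label{inada}
w\in\mathbb B,\quad g(w)=\langle w,(\eta,\psi)\rangle-r(\eta,\psi)\quad\Longrightarrow\quad\psi>-1\quad\lambda\text{-a.e.}
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $|Y|\le\|X\|_\infty$, Theorem \ref{main} gives (a)$\Rightarrow$(b) and the uniqueness statement.

\medskip\noindent\textbf{Step 1: (c)$\Rightarrow$(a).}
Let $a=(\eta,\psi)$ with $r(a)<\infty$, and write $C=C(m)$. Take $z=\eta/(2C)$ and $u=(\psi/(2C))\wedge m$. Then $w=(z,u)\in\mathbb B$, $|u|\le m$ and $C\|w\|^2\le\frac12\langle w,a\rangle$. As $r(a)\ge\langle w,a\rangle-g(w)$, we get
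\[
r(a)+C\ge\frac12\langle w,a\rangle=\frac{|\eta|^2}{4C}+\frac12\int_E\frac{\psi^2}{2C}\wedge(m|\psi|)\,d\lambda .
\]
The case $m=1$ gives \eqref{small}. For general $m$, we obtain $\int_{\{\psi>2mC\}}\psi\,d\lambda\le\frac2m(r(a)+C)$, which gives \eqref{large}.

\medskip\noindent\textbf{Step 2: (b)$\Rightarrow$(c).}
Suppose that (c) fails for some $m$. Put $R=8(m+1)$ and $k_n=2^n(1\vee(R/T))$ for $n\ge1$. There are $w_n=(z_n,u_n)\in\mathbb B$ with $|u_n|\le m$, and $a_n=(\eta_n,\psi_n)$, such that
\[
b_n:=\langle w_n,a_n\rangle\ge r(a_n)+k_n(1+\|w_n\|^2).
\]
This inequality is preserved if $u_n$ is replaced by $u_n\ind_{\{u_n\psi_n\ge0\}}$. So we may assume that $u_n\psi_n\ge0$, and likewise that $z_n\cdot\eta_n\ge0$. Define
\[
h_n=R/b_n\le2^{-n}T,\quad t_n=T-h_n,\quad\zeta_n=M(w_n\ind_{(t_n,T]})_T,\quad G_n=\{\zeta_n\ge R/2\}.
\]
Under $P$, $\zeta_n$ is centered with variance $h_n\|w_n\|^2\le R/k_n$. Hence $P(G_n)\le4/(Rk_n)\le2^{-n-1}$.

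Let $Q^n\in\cQ_{t_n}$ have control $a_n\ind_{(t_n,T]}$. Its penalty is $h_nr(a_n)\le R$. By (F2), under $Q^n$ and given $\cF_{t_n}$, the variable $\zeta_n$ has mean $h_nb_n=R$ and variance
\[
h_n\Big(\|w_n\|^2+\int_Eu_n^2\psi_n\,d\lambda\Big)\le h_n(b_n+mb_n)=(m+1)R .
\]
By Chebyshev's inequality, $Q^n(G_n|\cF_{t_n})\ge1/2$.

Take $X=-2(R+1)\ind_{\cup_nG_n}$, which vanishes with probability at least $1/2$. If $(Y',w')$ is a bounded solution, Lemma \ref{verif} gives
\[
Y'_{t_n}\le\Gamma_{t_n}(Q^n)\le-(R+1)+R=-1\qquad P\text{-a.s.}
\]
A solution has a.s.\ no jump at the fixed time $T$. So $X=Y'_{T-}\le-1$ a.s., a contradiction.

\medskip\noindent\textbf{Step 3: assertion 2.}
Sufficiency is Theorem \ref{existence}. For necessity we use a theorem of James type, as do \citet{JST} and \citet{DHB}. Let $F$ be a proper function from a Banach space to $\R\cup\{+\infty\}$. If $F-x^*$ attains its minimum for every continuous linear form $x^*$, then the sublevel sets of $F$ are relatively weakly compact (\citealp[Theorem 2.4]{SR}; see also \citealp{PT}).

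Apply this on $L^1(P)$ to $\gamma$, extended by $+\infty$ outside the set of densities. For every $c$, the densities of $\{Q:\gamma(Q)\le c\}$ are uniformly integrable. This rules out the sequence $(Q^n,G_n)$ of Step 2. So (c) holds, and hence \eqref{small} holds.

If \Ar2 fails, there are then $\eps>0$ and $a_n=(\eta_n,\psi_n)$ such that
\[
\eps(1+r(a_n))<b_n:=\int_{\{\psi_n>n\}}\psi_n\,d\lambda<\infty .
\]
Let $h_n=\eps T/b_n\le T$, and let $Q^n$ have control $a_n\ind_{(0,h_n]}$. Then $\gamma(Q^n)\le T$. The variable $\mu((0,h_n]\times\{\psi_n>n\})$ is Poisson under both $P$ and $Q^n$. Its parameter is at most $\eps T/n$ under $P$ and at least $\eps T$ under $Q^n$. This contradicts uniform integrability.

\medskip\noindent\textbf{Step 4: assertion 3.}
Assume \eqref{inada}, and let $X$ be bounded. The jumps of $Y$ are bounded by $2\|X\|_\infty$, so $w_t\in\mathbb B$, $P\otimes dt$-a.e. If $Q$ is optimal, Proposition \ref{optimal} and \eqref{inada} give $\psi^Q>-1$ a.e.\ on $\{D_->0\}$. Elsewhere $\psi^Q=0$. The same proposition gives $Q\sim P$.

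Conversely, let $(w,a)$ violate \eqref{inada}. Stop the process $g(w)t-M(w)_t$ at the first time $\sigma$ at which its absolute value reaches $1$, with $\sigma=T$ if there is none. Note that $\sigma>0$ a.s. The stopped process is a bounded solution for its own terminal value $X$, so it is the value process. By Proposition \ref{optimal}, the probability with control $a\ind_{(0,\sigma]}$ is optimal and is not equivalent to $P$.
\end{proof}

\begin{Remark}
The three properties are distinct. Let $\lambda\ne0$ be non-atomic, and consider the following penalties on $\{\psi\ge-1\}$. Both satisfy \Alsc, by Fatou's lemma.

(a) The penalty $r=\frac12|\eta|^2+\frac12(\int|\psi|d\lambda)^2$ satisfies \Ar1. It fails \Ar2, as shown by $\psi=\ind_A/\lambda(A)$ with $\lambda(A)\to0$. So the BSDE is well posed for every bounded $X$, while some bounded $X$ has no optimal probability.

(b) The penalty $r=\frac12|\eta|^2+\frac12\int\psi^2d\lambda$ even satisfies \Ar{}, because $f(x)\le x^2$. The only maximizer in $g(z,u)$ is $(z,u\vee(-1))$. For $u=-\ind_A$ with $0<\lambda(A)<\infty$, Step 4 gives a bounded $X$ whose only optimal probability is not equivalent to $P$. The equivalence hypothesis of \citet{KMT} can thus fail for a quadratic penalty.
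\end{Remark}

Finally, the restriction $\theta<1$ in \Au1 cannot be relaxed.

\begin{Proposition}
There are a penalty satisfying \Ar2 and \Alsc, and a variable $X\le0$ with $\sup_{Q\in\cQ_f}(\E_Q[X^-]-\gamma(Q))<\infty$, whose value process does not solve \eqref{eqY}.
\end{Proposition}
\begin{proof}
Let $T=1$, let $\lambda$ be a unit point mass, and let $T_1$ be the first jump time. Put $\chi(u)=e^{(u^+)^2}-1$, $\phi=\chi^*$ and $r=\frac12|\eta|^2+\phi(\psi)$. Then $g=\frac12|z|^2+\chi(u)$. The function $\phi$ is lower semicontinuous, infinite on $(-\infty,0)$ and superlinear. Testing with $u=(x\wedge1)/4$ gives $\phi(x)\ge(x^2\wedge x)/8$ for $x\ge0$. So \Ar2 and \Alsc{} hold.

Let $k(t)=1+\sqrt{-\log(1-t)}$ and $X=-k(T_1)\ind_{\{T_1<1\}}$. By (F2) and Young's inequality,
\[
\E_Q[X^-]\le2+\E_Q\int_0^1(k-2)^+(1+\psi^Q)\,dt\le2+\int_0^1\big((k-2)^++\chi(k-2)\big)dt+\gamma(Q).
\]
The last integral is finite, as the substitution $s=-\log(1-t)$ shows. Hence Proposition \ref{bellman} applies.

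Suppose that $(Y,w)$ is a solution, with $w=(z,u)$. On $\{T_1<1\}$, we have $Y_{T_1}=X$, so $u_{T_1}=Y_{T_1-}+k(T_1)$. By compensation, $u_t=Y_{t-}+k(t)$, $P\otimes dt$-a.e.\ on $\{t\le T_1\}$. On the event that there is no jump, $Y_t\to0$ as $t\to1$. On this event, $\chi(u_t)\ge\chi(k(t)-1)=t/(1-t)$ for a.e.\ $t$ near $1$. This contradicts $\int_0^1g(w)dt<\infty$.
\end{proof}

\section{Appendix}
\begin{Lemma}\label{girsanov}
Let $Q\ll P$ and $w=(z,u)\in\mathcal H$. If $M(w)$ is a special semimartingale under $Q$, then $|u\psi^Q|\star\nu_T<\infty$ $Q$-a.s., and $M(w)-\int_0^\cdot\langle w,a^Q\rangle dt$ is a $Q$-local martingale.
\end{Lemma}
\begin{proof}
Write $\psi=\psi^Q$, $u_1=u\ind_{\{|u|\le1\}}$ and $u_2=u-u_1$. We have $|u_1\psi|\le u_1^2+\psi^2\wedge|\psi|$, and (F2) gives the result for $M(z,u_1)$. It follows that the finite variation process $u_2\star\mu$ is special under $Q$. Its variation $|u_2|\star\mu$ is therefore $Q$-locally integrable \citep[I.4.23]{JS}. By (F2), $(|u_2|(1+\psi))\star\nu_T<\infty$ $Q$-a.s. Since also $|u_2|\star\nu_T<\infty$, the process
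\[
u_2\star\widetilde\mu-(u_2\psi)\star\nu=u_2\star\mu-(u_2(1+\psi))\star\nu
\]
is well defined and is a $Q$-local martingale.
\end{proof}

The next lemma is one half of the classical entropy formula, see also the appendix of \citet{KMT}. It does not require $\psi^Q$ to be square integrable.

\begin{Lemma}\label{entropy}
For every $Q\ll P$, $H(Q|P):=\E[D_T\log D_T]\le\E_Q\int_0^Te(a^Q)\,dt$.
\end{Lemma}
\begin{proof}
For $s\in(0,1)$, the density process $D'=sD+1-s$ has control $\rho a^Q$, where $\rho=sD_-/D'_-\le1$. Let $\Psi(x)=x\log x-x+1\ge0$. By It\^o's formula,
\[
\Psi(D')-\frac12\int_0^\cdot D'_-|\rho\eta^Q|^2dt-\big(D'_-f(\rho\psi^Q)\big)\star\mu
\]
is a local martingale. Fatou's lemma and the inequality $e(\rho a)\le\rho e(a)$ give $\E[\Psi(D'_T)]\le\E\int_0^TD_-e(a^Q)dt$. Let $s\to1$ and use Fatou's lemma again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bellman}]
\textbf{Step 1: pasting.}
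Let $Q^1,Q^2\in\cQ_f$, and let $B\in\cF_\tau$ be contained in $\{0<D^1_\tau\le kD^2_\tau\}$. The density
\[
D^1_T\ind_{B^c}+D^1_\tau(D^2_T/D^2_\tau)\ind_B
\]
defines a probability $Q^3$. Its control is $a^{Q^2}$ after $\tau$ on $B$, and $a^{Q^1}$ elsewhere. Hence $\gamma(Q^3)\le\gamma(Q^1)+k\gamma(Q^2)$ and $Q^3\in\mathcal D(Q^1,\tau)$. By Bayes' formula, $Q^1$-a.s., $\Gamma_\tau(Q^3)$ equals $\Gamma_\tau(Q^2)$ on $B$ and $\Gamma_\tau(Q^1)$ on $B^c$.

Let $Y^Q(\tau)$ be the $Q$-essential infimum in assertion 1. Taking $Q^1=Q$, $Q^2\in\cQ_\tau$ and $B=\{0<D_\tau\le k\}$ for all $k$, we get $Y^Q(\tau)\le Y(\tau)$ $Q$-a.s. Taking $Q^1=P$, $Q^2\in\mathcal D(Q,\tau)$ and $B=\{D_\tau\ge1/k\}$ gives the reverse inequality. Taking $Q^1,Q^2\in\mathcal D(Q,\tau)$ and $k=1$ shows that the family is directed downwards. So $\Gamma_\tau(Q^n)\downarrow Y(\tau)$ $Q$-a.s.\ for some $Q^n\in\mathcal D(Q,\tau)$. This proves assertion 1 for $Y(\tau)$.

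\medskip\noindent\textbf{Step 2: submartingale property.}
Let $J^Q(\tau)=Y(\tau)+\int_0^\tau\ell(a^Q)dt$. By monotone convergence, $\E_Q[J^Q(\tau)]=\lim_n\Gamma(Q^n)$, which is finite. For $\sigma\le\tau$, we have $Q^n\in\mathcal D(Q,\sigma)$, so
\[
\E_Q[J^Q(\tau)|\cF_\sigma]=\lim_n\Gamma_\sigma(Q^n)+\int_0^\sigma\ell(a^Q)\,dt\ge J^Q(\sigma).
\]

\noindent\textbf{Step 3: regularity.}
Let $\tau_n\downarrow\tau$. The backward submartingale $Y(\tau_n)$ converges a.s.\ and in $L^1(P)$ to an $\cF_\tau$-measurable variable $\overline Y\ge Y(\tau)$. For $Q\in\cQ_\tau$, the backward $Q$-submartingale $J^Q(\tau_n)$ also converges to $\overline Y$, $Q$-a.s.\ and in $L^1(Q)$. Thus $\E[\overline Y]=\E_Q[\overline Y]\le\Gamma(Q)$. Taking the infimum over $\cQ_\tau$ gives $\overline Y=Y(\tau)$.

In particular, the submartingale $(Y(t))_{t\le T}$ has a c\`adl\`ag modification $Y$. If $B=\{\sigma=\tau\}$ and $Q\in\cQ_\tau$, the density $D_T\ind_B+\ind_{B^c}$ defines an element of $\cQ_\sigma$. By symmetry, $Y(\sigma)=Y(\tau)$ on $B$. So $Y_\tau=Y(\tau)$ when $\tau$ takes finitely many values, and then for all $\tau\in\mathcal S$ by approximation from above.
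\end{proof}

\end{document}
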